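# Local minimizers without strict saddles: batch growth thresholds for stochastic Frank-Wolfe methods with full-rank noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth non-convex finite sum over a product of polytopes by the stochastic Block-Coordinate Frank-Wolfe method with Short Step Chain, with parallel, Gauss-Southwell or random block selection. We assume that the sampled gradients have full-rank covariance at the stationary points which are not global minimizers. The batch sizes $m^{(k)}$ are nondecreasing, at most double at each iteration, and grow faster than $\log k$. No strict saddle, strict complementarity or genericity condition is imposed.

If the objective is analytic or semialgebraic and $m^{(k)}=o(\log^2k)$, then almost surely all accumulation points are local minimizers. If it is quadratic and the batches grow geometrically with a ratio close enough to one, the iterates converge almost surely and linearly to a local minimizer. Both results also hold for projected gradient steps.

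With finitely many stationary points and a two-sided Kurdyka-Łojasiewicz exponent $\theta\in(1/2,1)$, the worst-case critical batch size has order $(\log k)^{2\theta/(2\theta-1)}$. Below a small multiple of it the iterates converge to a local minimizer. Above a large multiple, sampling noise can trap the pairwise variant at a point which is not one.

## Introduction

Frank-Wolfe (FW) methods replace projections by linear minimizations, and on a product domain these can be carried out one block at a time. We consider the problem

$$\min_{x\in\mathcal P}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad \mathcal P=\mathcal P_1\times\dots\times\mathcal P_l\subset\mathbb R^p,\tag{0.1}$$

where the $\mathcal P_j$ are polytopes and the $f_i$ have $L$-Lipschitz gradients.

Goldfarb, Iyengar and Zhou [9] obtained linear rates for stochastic FW variants on strongly convex problems by letting the batch size $m^{(k)}$ grow geometrically. Rinaldi and Zeffiro [16] introduced the Short Step Chain (SSC). Bomze, Rinaldi and Zeffiro [6] used it on product domains and proved local linear convergence for non-convex objectives under a Kurdyka-Łojasiewicz (KL) inequality. The thesis [17] joins these two lines of work for strongly convex $f_i$, with parallel and Gauss-Southwell (GS) selection. It leaves open random selection and the removal of strong convexity.

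Once convexity is dropped, the main question is whether the method finds a minimizer at all. The usual answer rests on the avoidance of strict saddles, proved by Pemantle [15] for stochastic approximation and by Lee et al. [13] for randomly initialized methods. With constraints this can fail: projected gradient may converge to a strict saddle from a set of positive measure [14].

The strongest positive results we know are those of Davis, Drusvyatskiy and Jiang [7] and of Bianchi, Hachem and Schechtman [3]. They exclude saddles with negative curvature along an active manifold. This yields local minimizers for generic problems in suitable classes, but not for a given degenerate problem, even a quadratic one. FW variants pose a further difficulty, since their steps are biased and discontinuous functions of the sampled gradient.

We show that degenerate saddles can be excluded by limiting the growth of the batches. Under the noise and batch Assumptions N and B below, we prove the following for all three selection rules.

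1. If $F$ is analytic or semialgebraic and $m^{(k)}=o(\log^2k)$, then almost surely every accumulation point is a local minimizer (Corollary 3.1.2). One schedule works for all these objectives.
2. If $F$ is quadratic, or satisfies a two-sided KL inequality with exponent $1/2$, then slow enough geometric growth gives almost sure linear convergence to a local minimizer (Theorem 3.2.1).
3. Suppose that there are finitely many stationary points and that the exponent is $\theta\in(1/2,1)$. Batches below a small multiple of $(\log k)^{2\theta/(2\theta-1)}$ give almost sure convergence to a local minimizer. For pairwise directions this order cannot be improved in the worst case (Theorems 3.1.1 and 3.3.1).

Estimating an escape probability by the cost of a control is an idea of Freidlin-Wentzell theory [8]. Slowly vanishing noise is classical in simulated annealing [10, 11], and large deviations describe the long-run distribution of unconstrained SGD with constant step [2]. Thresholds for escaping flat saddles in dimension one appear in [12].

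Our main new tool is a steering lemma. The sampling error can imitate the gradient of a strongly convex quadratic, and the angle condition then forces the method towards the minimizer of that quadratic. This needs no invariant measure and no smooth iteration map.

In Chapter 1 we describe the method and show that it approaches the stationary set. Chapter 2 contains the steering argument. In Chapter 3 we prove the convergence theorems and give the examples showing their sharpness.

## Notation and preliminaries

We write $\pi_x(g)$ for the norm of the projection of $g$ on the tangent cone at $x$, and $\pi(x)=\pi_x(-\nabla F(x))$. The function $\pi$ is lower semicontinuous. Its zero set $\mathcal S$ is the compact set of stationary points, and $\mathcal M\subset\mathcal S$ is the set of local minimizers on $\mathcal P$. Only the components of gradients parallel to $\mathcal P$ matter, so in the general arguments we identify the affine hull of $\mathcal P$ with $\mathbb R^p$.

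**Assumption N.** At every $x\in\mathcal S$ with $F(x)>\min_{\mathcal P}F$, the covariance matrix of $\nabla f_\xi(x)$, with $\xi$ uniform on $\{1,\dots,n\}$, is positive definite.

This can be enforced without changing $F$, by replacing each $f_i$ with the $2p$ functions obtained by adding or subtracting one coordinate of $x$.

**Assumption B.** The batch sizes are deterministic, $m^{(k)}\le m^{(k+1)}\le2m^{(k)}$, and $m^{(k)}/\log k\to\infty$.

We set $s_k=(m^{(k)})^{-1/2}$.

**Assumption KL($\theta$).** Here $\theta\in[1/2,1)$. There are $\sigma>0$ and a finite set $\mathcal C\subset\mathbb R$ such that

$$\pi(x)\ge\sqrt{2\sigma}\,h(x)^\theta\quad\text{for all }x\in\mathcal P,\qquad h(x):=\operatorname{dist}(F(x),\mathcal C).$$

Unlike the condition in [6, 17], this inequality also applies below a stationary value. It implies $F(\mathcal S)\subset\mathcal C$, so $F$ is constant on each connected component of $\mathcal S$. We fix $\Delta>0$ smaller than half the distance between any two elements of $\mathcal C$.

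**Lemma 0.1.**

(i) *If $F$ is analytic or semialgebraic near $\mathcal P$, then KL($\theta$) holds for some $\theta\in(1/2,1)$. Moreover, $\mathcal S$ has finitely many connected components, and any two points of a component are joined inside it by a path of uniformly bounded length.*

(ii) *If $F$ is quadratic, then KL($1/2$) holds.*

*Proof.* (i) Apply [5, Theorem 3.1] to $F$ plus the indicator function of $\mathcal P$. Each $x^*\in\mathcal S$ then has a neighbourhood on which $|F-F(x^*)|^{\theta^*}\le C\pi$, for some $\theta^*<1$ and $C$. Cover $\mathcal S$ by finitely many of these. Outside them $\pi$ is bounded away from zero, and exponents can be increased because $F$ is bounded. This gives KL($\theta$).

The set $\mathcal S$ is defined in $\mathcal P$ by the inequalities $\langle\nabla F(x),v-x\rangle\ge0$ over the vertices $v$. It is therefore compact and subanalytic, and has finitely many components. The points of a compact connected subanalytic set are joined within it by paths of bounded length [4, Theorem 6.10].

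(ii) Let $x$ lie in the relative interior of a face, and let $Q$ be the restriction of $F$ to the affine hull of that face. Then $\pi(x)\ge\|\nabla Q(x)\|$. If $Q$ has no critical point, $\|\nabla Q\|$ is bounded away from zero. Otherwise $Q$ has a single critical value $c$, and diagonalizing its Hessian gives $\|\nabla Q\|^2\ge2\lambda|Q-c|$ for some $\lambda>0$. There are finitely many faces. ∎

Let $\mathcal F_k$ be the history before the batch of iteration $k$ is drawn. Ties are broken deterministically, so each $\mathcal F_k$ is finite and every choice made below is measurable. We use the conditional Borel-Cantelli lemma and the following form of Lévy's law: for events $E_j$ determined by the run,

$$\mathbb P\Big(\bigcup_{j\ge k}E_j\,\Big|\,\mathcal F_k\Big)\longrightarrow\mathbf 1\{E_j\text{ occurs infinitely often}\}\quad\text{almost surely.}\tag{0.2}$$

The letter $C$ denotes constants which may depend on the problem and on the method, but not on the iteration or on the batch sizes.

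# Chapter 1. Stochastic Block-Coordinate Frank-Wolfe with SSC

## 1.1 The algorithm

Given $w\in\mathcal P_j$ and a gradient estimate $g$, the procedure $\mathrm{SSC}(w,-g)$ of [16] builds a chain starting at $w$. At each point it computes the away-step or pairwise direction $d$ for the fixed vector $g$. It moves along $d$ until it reaches either the maximal feasible stepsize or the boundary of

$$\{y:L\|y-w\|^2\le\langle g,w-y\rangle\}\cap\{y:L\|y-w\|\le\langle-g,d\rangle/\|d\|\}.\tag{1.1.1}$$

In the first case the chain continues, and in the second it ends. It also ends if $d=0$ or if the current point lies outside (1.1.1).

> **Algorithm 1. Stochastic BCFW with SSC**
>
> Choose $x^{(0)}\in\mathcal P$. For $k=0,1,\dots$:
>
> 1. Draw $m^{(k)}$ independent uniform indices, and let $g^{(k)}$ be the average of the corresponding gradients at $x^{(k)}$.
> 2. Write $w_j^+=\mathrm{SSC}(x_j^{(k)},-g_j^{(k)})$. Select all blocks (parallel), one block maximizing $\langle g_j^{(k)},x_j^{(k)}-w_j^+\rangle$ (GS), or one independent uniform block (random).
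> 3. Set $x_j^{(k+1)}=w_j^+$ in the selected blocks and $x_j^{(k+1)}=x_j^{(k)}$ in the others.

Dividing the $f_i$ by $L$ does not change the iterates. From now on we take $L=1$, except in the statement of Theorem 3.2.1. In KL($1/2$) this replaces $\sigma$ by $\sigma/L$.

## 1.2 Descent inequalities

On polytopes, SSC with away-step or pairwise directions terminates, and these directions satisfy the angle condition with some $\tau\in(0,1]$ [16]. We need only the following consequence, due to [6, 16] and stated in [17, Lemma 3.2.1].

**Lemma 1.2.1.** *Let $w^+=\mathrm{SSC}(w,-g)$. Then $\|w^+-w\|^2\le\langle g,w-w^+\rangle$, and there is $\tilde w\in\mathcal P_j$ with*

$$\|\tilde w-w\|\le\|w^+-w\|,\qquad\langle g,w-\tilde w\rangle\le\langle g,w-w^+\rangle,\qquad\tau\,\pi_{\tilde w}(-g)\le\|w^+-w\|.$$

**Obs.** The projection $w^+$ of $w-g$ on $\mathcal P_j$ has the same properties, with $\tilde w=w^+$ and $\tau=1$. All our positive results therefore also hold for projected gradient steps.

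Let $\kappa=2\tau^2/5$ for parallel selection, and $\kappa=2\tau^2/(5l)$ for GS and random selection. Define

$$D(x,g)=\max_{y\in\mathcal P}\Big\{\langle g,x-y\rangle-\tfrac12\|y-x\|^2\Big\},\qquad D_G(x)=D(x,\nabla G(x)).$$

The function $D_F$ is continuous and vanishes exactly on $\mathcal S$. Put

$$\delta^{(k)}=x^{(k+1)}-x^{(k)},\qquad\Gamma_k=-\langle g^{(k)},\delta^{(k)}\rangle,\qquad e^{(k)}=g^{(k)}-\nabla F(x^{(k)}).$$

We call iteration $k$ *effective* if $\Gamma_k\ge\frac\kappa2D(x^{(k)},g^{(k)})$.

**Lemma 1.2.2.** *Drop the index $k$, and condition on $\mathcal F_k$ and on the batch. Then*

$$\|\delta\|^2\le\Gamma\le2D(x,g),\qquad\mathbb E\,\Gamma\ge\kappa D(x,g),\tag{1.2.1}$$

*and the iteration is effective with probability at least $\kappa/4$. Moreover, if $G$ is any function with 1-Lipschitz gradient and $r=g-\nabla G(x)$, then*

$$D(x,g)\ge\tfrac12D_G(x)-\tfrac12\|r\|^2,\tag{1.2.2}$$

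$$G(x+\delta)-G(x)\le-\tfrac14\Gamma+\|r\|^2\le-\tfrac\kappa{16}D_G(x)\mathbf 1_{\rm effective}+2\|r\|^2.\tag{1.2.3}$$

*Proof.* Lemma 1.2.1 gives $\|\delta\|^2\le\Gamma$. Taking $y=x+\delta$ in the definition of $D$ gives $D(x,g)\ge\Gamma/2$.

In one block, write $t=\|w^+-w\|$ and $\gamma=\langle g,w-w^+\rangle\ge t^2$. For $y\in\mathcal P_j$ we split $w-y$ at $\tilde w$ and obtain

$$\langle g,w-y\rangle\le\gamma+\frac t\tau(\|y-w\|+t)\le\frac12\|y-w\|^2+\frac5{2\tau^2}\gamma.$$

Since $D$ is a sum over the blocks, the bound on $\mathbb E\,\Gamma$ follows for each selection rule. The probability bound follows from $\mathbb E\,\Gamma\le\frac\kappa2D+2D\,\mathbb P(\text{effective})$ if $D>0$, and is trivial if $D=0$.

For every $d$ we have $-\langle g,d\rangle-\frac12\|d\|^2\ge-\langle\nabla G(x),d\rangle-\|d\|^2-\frac12\|r\|^2$. Taking for $d$ half the displacement which attains $D_G(x)$ proves (1.2.2).

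Finally, $G(x+\delta)-G(x)\le-\Gamma+\|r\|^2+\frac34\|\delta\|^2$. Together with (1.2.1) and (1.2.2), this gives (1.2.3). ∎

**Lemma 1.2.3.** *Under KL($\theta$) there is $c_1>0$ with $D_F\ge c_1h^{2\theta}$ on $\mathcal P$. For $\theta=1/2$ one can take $c_1=\sigma/(4+3\sigma)$.*

*Proof.* Let $\bar x$ be the projection of $x-\nabla F(x)$ on $\mathcal P$, which attains $D=D_F(x)$. Its optimality condition gives $\|\bar x-x\|^2\le2D$ and $\pi(\bar x)\le2\|\bar x-x\|$. Also $|F(x)-F(\bar x)|\le D+\|\bar x-x\|^2\le3D$. Hence

$$h(x)\le h(\bar x)+3D\le(4D/\sigma)^{1/(2\theta)}+3D,$$

and $D$ is bounded on $\mathcal P$. ∎

## 1.3 Convergence to the stationary set

Assumptions N, B and KL($\theta$) are in force in this section and in Chapter 2. Let $\mathcal S^+$ be the set of stationary points which are not global minimizers. It is compact because $F(\mathcal S)$ is finite.

**Lemma 1.3.1.**

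(i) *As $\lambda\downarrow0$, $\mathbb E[\exp(\lambda\|e^{(k)}\|^2/s_k^2)\mid\mathcal F_k]\to1$, uniformly in $k$ and in the history.*

(ii) *For all $R,\varepsilon>0$ there are $q,\rho>0$ such that, whenever $s_k\le\rho$,*

$$\mathbb P(\|e^{(k)}/s_k-u\|\le\varepsilon\mid\mathcal F_k)\ge q$$

*holds for $u=0$. It holds for all $\|u\|\le R$ if in addition $\operatorname{dist}(x^{(k)},\mathcal S^+)\le\rho$.*

*Proof.* The sampled gradients are bounded on $\mathcal P$. Hoeffding's inequality in each coordinate gives $\mathbb P(\|e^{(k)}\|>ts_k\mid\mathcal F_k)\le2p\exp(-t^2/C)$, which implies (i).

If (ii) fails, there are batch sizes tending to infinity, points tending to some $x$ and centres tending to some $u$, along which the probability tends to zero. Moreover, either $u=0$ or $x\in\mathcal S^+$. By the Lindeberg central limit theorem, the normalized errors converge in law to a centred Gaussian with the covariance of $\nabla f_\xi(x)$. In both cases this Gaussian gives positive mass to the open ball of radius $\varepsilon/2$ about $u$, a contradiction. ∎

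**Lemma 1.3.2.** *Almost surely $F(x^{(k)})$ converges to some $F_\infty\in\mathcal C$, $\delta^{(k)}\to0$ and $\operatorname{dist}(x^{(k)},\mathcal S)\to0$.*

*Proof.* Let $I_k$ be the window of $\lceil(8/\kappa)\log k\rceil$ iterations starting at $k$. It contains no effective iteration with probability at most $k^{-2}$. By Lemma 1.3.1(i), for some $\lambda>0$ and every $\varepsilon>0$,

$$\mathbb P\Big(\sum_{j\in I_k}\|e^{(j)}\|^2>\varepsilon\Big)\le2^{|I_k|}\exp(-\lambda\varepsilon m^{(k)}).$$

Both bounds are summable. So almost surely all late windows contain an effective iteration, and $\sum_{j\in I_k}\|e^{(j)}\|^2\to0$.

Suppose that on such a run $F(x^{(k)})$ does not converge. Then it makes infinitely many upcrossings of some interval $[a,b]$ disjoint from $\mathcal C$. On $F^{-1}([a,b])$ we have $D_F\ge d_0>0$. Fix $0<\varepsilon<\min\{(b-a)/2,\kappa d_0/16\}$.

A late upcrossing enters $[a,b]$ at a value at most $a+\varepsilon$. By (1.2.3), during the next window the value stays at most $a+2\varepsilon<b$. That window contains an effective iteration, so it ends no higher than it began. Repeating the argument, the upcrossing is never completed. This contradiction shows that $F(x^{(k)})$ converges.

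Now (1.2.1) and (1.2.3) give $\delta^{(k)}\to0$. If $D_F(x^{(k)})\ge\varepsilon$, then with conditional probability at least $\kappa/4$,

$$F(x^{(k)})-F(x^{(k+1)})+2\|e^{(k)}\|^2\ge\kappa\varepsilon/16.$$

This event occurs only finitely often, so (0.2) gives $D_F(x^{(k)})\to0$. ∎

The next lemma says that the values eventually stop falling much below their limit. It is the statement which we will contradict near a saddle.

**Lemma 1.3.3.** *There is a constant $M\ge1$ such that, almost surely, $F(x^{(k)})>F_\infty-Ms_k^{1/\theta}$ for all large $k$.*

*Proof.* Fix $c\in\mathcal C$ and $k$. Put $s=s_k$ and $u=Ms^{1/\theta}\ge Ms^2$, and suppose that $F(x^{(k)})\le c-u$. Let $T$ be the first $j\ge k$ with $F(x^{(j)})\notin(c-\Delta,c-u/2]$. For $k\le j<T$, Lemma 1.2.3 gives $D_F(x^{(j)})\ge c_1(M/2)^{2\theta}s^2$.

Choose $\lambda>0$ so that $\mathbb E[\exp(2\lambda\|e^{(j)}\|^2/s_j^2)\mid\mathcal F_j]\le1+\kappa/16$. Then choose $M$ so that

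$$\exp\big(-\lambda\kappa c_1(M/2)^{2\theta}/16\big)\le\tfrac12,\qquad\exp(-\lambda M/2)\le\tfrac12.$$

Let $W_j=\exp(\lambda F(x^{(j)})/s^2)$. Since $s_j\le s$, Lemma 1.2.2 gives, for $k\le j<T$,

$$\mathbb E[W_{j+1}\mid\mathcal F_j]\le(1+\kappa/16)(1-\kappa/8)W_j\le(1-\kappa/16)W_j.$$

As $W_j$ is bounded away from zero, $T$ is almost surely finite. By optional stopping, the exit is upward with probability at most $\exp(-\lambda u/(2s^2))\le1/2$.

Thus, with conditional probability at least $1/2$, some $j\ge k$ has $F(x^{(j)})\le c-\Delta$. On $\{F_\infty=c\}$ there are only finitely many such $j$, and (0.2) concludes the proof. ∎

# Chapter 2. Steering the method through the sampling error

## 2.1 A single move

**Definition.** A point $x$ *tracks* $y\in\mathcal P$ at scale $s$ if $\|x-y\|\le s$ and $F(x)\le F(y)+s^2$.

Every point tracks itself. With a fixed positive probability, the iterates follow a prescribed short displacement which does not increase $F$, or else obtain a definite decrease.

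**Lemma 2.1.1.** *There is an integer $n_0$, and for every $B\ge1$ a number $q>0$, such that the following holds for all sufficiently small $s_k$ and all $s\in[s_k,Bs_k]$.*

*Let $y,y'\in\mathcal P$ be $\mathcal F_k$-measurable, with $\|y'-y\|\le s$ and $F(y')\le F(y)$. Suppose that $x^{(k)}$ tracks $y$ at scale $s$ and that $F(x^{(k)})\ge\min_{\mathcal P}F+\Delta$. Then, with conditional probability at least $q$, one of the following holds:*

(a) *$x^{(k+n_0)}$ tracks $y'$ at scale $s$;*

(b) *$F(x^{(k+n_0)})\le F(y)-s^2$.*

*Proof.* Put $R=48/\kappa$ and $\Lambda=2+200(R+8)$. Choose $n_0$, and then $\varepsilon>0$, so that

$$(1-\kappa/16)^{n_0}\Lambda\le\frac1{4\Lambda^2},\qquad\frac{32\varepsilon^2}\kappa\le\frac1{4\Lambda^2},\qquad2n_0\varepsilon^2\le1.$$

During the next $n_0$ iterations we have $1\le s/s_j\le2^{n_0/2}B$. Write $x=x^{(k)}$ and $x'=x^{(k+n_0)}$.

*Case 1: $D_F(x)\ge Rs^2$ or $F(x)\le F(y)-2s^2$.* Require each of the $n_0$ iterations to be effective and to satisfy $\|e^{(j)}\|\le\varepsilon s$. By Lemmas 1.2.2 and 1.3.1(ii), the probability of this event is bounded below. On it, (1.2.3) gives $F(x')\le F(y)-2s^2+2n_0\varepsilon^2s^2$, so (b) holds.

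*Case 2: $D_F(x)<Rs^2$ and $F(x)>F(y)-2s^2$.* Let $b=\nabla F(x)$, and let $z$ minimize $\langle b,\cdot\rangle+\frac\Lambda2\|\cdot-y'\|^2$ over $\mathcal P$. Since $\|x-y'\|\le2s$,

$$\langle b,y'-x\rangle\le F(y')-F(x)+2s^2\le4s^2,$$

$$\langle b,x-z\rangle\le D_F(x)+\tfrac12\|z-x\|^2\le(R+4)s^2+\|z-y'\|^2.$$

The choice of $z$ gives $\frac\Lambda2\|z-y'\|^2\le\langle b,y'-z\rangle$. Combining the three inequalities,

$$\|z-y'\|\le s/10,\qquad\langle b,z-y'\rangle\le0.\tag{2.1.1}$$

Set $a=b+\Lambda(z-y')$ and

$$G(w)=\langle a,w-z\rangle+\tfrac12\|w-z\|^2.$$

By optimality of $z$, the linear term is nonnegative on $\mathcal P$. Hence $G(w)\ge\frac12\|w-z\|^2$ on $\mathcal P$ and $\min_{\mathcal P}G=0$. Since the Hessian of $G$ is the identity, $D_G=G$ on $\mathcal P$. The estimates above also give $G(x)\le\Lambda s^2$.

Now require each of the $n_0$ iterations to be effective and to satisfy

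$$\|g^{(j)}-\nabla G(x^{(j)})\|\le\varepsilon s.$$

As long as these requirements are met, (1.2.3) applied to $G$ yields

$$G(x^{(j+1)})\le(1-\kappa/16)G(x^{(j)})+2\varepsilon^2s^2.\tag{2.1.2}$$

In particular $G(x^{(j)})\le2\Lambda s^2$ and $\|x^{(j)}-z\|\le2\sqrt\Lambda\,s$. It follows that

$$\|\nabla G(x^{(j)})-\nabla F(x^{(j)})\|\le\Lambda\|z-y'\|+\|x^{(j)}-z\|+\|x^{(j)}-x\|\le\Lambda s.$$

Each requirement therefore asks for $e^{(j)}$ to lie in a ball of radius $\varepsilon s$ whose centre has norm at most $\Lambda s$.

By compactness, the conditions $D_F(x)<Rs^2$ and $F(x)\ge\min F+\Delta$ force $x$ to be arbitrarily close to $\mathcal S^+$ when $s$ is small. The same is then true of these $x^{(j)}$. Lemmas 1.2.2 and 1.3.1(ii) show that all the requirements hold with probability bounded below.

On that event, (2.1.2) gives $G(x')\le s^2/(2\Lambda^2)$. So $\|x'-z\|\le s/\Lambda$ and $\|x'-y'\|\le s/5$. Using (2.1.1) and $\|\nabla F(y')-b\|\le2s$, we get

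$$F(x')-F(y')\le\langle b,x'-z\rangle+\frac{2s^2}5+\frac{s^2}{50}\le G(x')+\frac{s^2}{10}+\frac{21s^2}{50}\le s^2.$$

Thus (a) holds. ∎

We call an application of this lemma a *move towards $y'$*. The move *succeeds* if (a) or (b) holds. The new tracked point is $y'$ in case (a), and the iterate itself otherwise. The value of the tracked point never increases.

## 2.2 Crossing a stationary level

**Lemma 2.2.1.** *Let $c\in\mathcal C$ with $c>\min_{\mathcal P}F$, and let $M'\ge1$. There is a constant $C'$ such that the following holds for all sufficiently small $s$.*

*Suppose that the iterate tracks, at scale $s$, a point $y$ with $F(y)\le c+M's^{1/\theta}$. One can successively choose at most $C's^{1/\theta-2}$ moves so that, if they all succeed, at some time*

(i) *the iterate has value at most $c-M's^{1/\theta}$, or*

(ii) *the iterate tracks a local minimizer of value $c$.*

*If $F(y)<c$, then (i) occurs.*

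*Proof.* We stop as soon as (i) or (ii) holds. Until then the tracked point, still denoted by $y$, satisfies

$$c-2M's^{1/\theta}<F(y)\le c+M's^{1/\theta}.\tag{2.2.1}$$

For small $s$, it follows that $|F-c|<\Delta$ within distance $s$ of $y$. In particular the lower bound on $F(x^{(k)})$ in Lemma 2.1.1 holds.

For $r\in[0,s]$, let $y_r$ minimize $F$ over the points of $\mathcal P$ within distance $r$ of $y$. Put $v(r)=F(y_r)$. The function $v$ is continuous, because $\mathcal P$ is convex.

Suppose first that some $y_r$ is a local minimizer on $\mathcal P$. Its value is then $c$, which is impossible if $F(y)<c$. We move towards this point, and outcome (a) gives (ii).

Otherwise $v$ is strictly decreasing, and we move towards $y_s$. Moving from $y_r$ along a steepest feasible direction shows that the upper right derivative of $v$ at $r$ is at most

$$-\pi(y_r)\le-\sqrt{2\sigma}\,|v(r)-c|^\theta.$$

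Let $\varphi(t)=\operatorname{sign}(t)|t|^{1-\theta}$. Since $v(r)=c$ for at most one $r$, we obtain

$$\varphi(F(y_s)-c)\le\varphi(F(y)-c)-(1-\theta)\sqrt{2\sigma}\,s.$$

Thus each move before the last either lowers $\varphi(F(y)-c)$ by a fixed multiple of $s$, or lowers $F(y)$ by $s^2$. Neither quantity ever increases. By (2.2.1), there are $O(s^{1/\theta-2})$ moves of each kind. ∎

# Chapter 3. Convergence to local minimizers

## 3.1 Slowly growing batches

**Theorem 3.1.1.** *Let Assumptions N, B and KL($\theta$) hold with $\theta\in(1/2,1)$, and let $\mathcal S$ have finitely many connected components. Almost surely, the iterates of Algorithm 1 approach a single component $K$. There is $c_0>0$, depending only on the problem and on the method, with the following properties.*

(a) *If $m^{(k)}\le c_0(\log k)^{2\theta/(2\theta-1)}$ for all large $k$, then almost surely $K$ contains a local minimizer. In particular, if $\mathcal S$ is finite, the iterates converge to a local minimizer.*

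(b) *Suppose that any two points of a component are joined inside it by a path of uniformly bounded length. If $m^{(k)}\le c_0\log^2k$ for all large $k$, then almost surely every point of $K$ is a local minimizer.*

*Proof.* The first claim follows from Lemma 1.3.2.

Fix a component $K$ which violates the conclusion of (a), respectively (b). Its value $c$ exceeds $\min F$. Put $\gamma=1-1/(2\theta)$ in case (a) and $\gamma=1/2$ in case (b).

Choose $\rho>0$ so that within distance $2\rho$ of $K$ there are no other stationary points and $|F-c|\le\Delta$. Enlarge the constant $M$ of Lemma 1.3.3 so that $\kappa c_1M^{2\theta}\ge64$. We call $j$ an *exit time* if

$$\operatorname{dist}(x^{(j)},K)>\rho\quad\text{or}\quad F(x^{(j)})\le c-Ms_j^{1/\theta}.$$

By Lemma 1.3.3, almost every run which approaches $K$ has finitely many exit times. It is therefore enough to show that almost surely there are infinitely many.

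Fix a large $k$ and put $s=s_k$. Consider the following plan, which is interrupted at the first exit time.

*Phase 1.* While $u=F(x^{(j)})-c$ exceeds $Ms^{1/\theta}$, require an effective iteration with $\|e^{(j)}\|\le s$. By (1.2.3) and Lemma 1.2.3, $u$ decreases by at least $\kappa c_1u^{2\theta}/32$. While $u$ stays positive, $u^{1-2\theta}$ therefore increases by at least $(2\theta-1)\kappa c_1/32$ per iteration. This phase lasts $O(s^{1/\theta-2})$ iterations.

*Phase 2.* Apply Lemma 2.2.1 with $M'=M$, the iterate tracking itself. Outcome (i) gives an exit time. So does outcome (ii) if the tracked minimizer is outside $K$. In case (a) the plan is now complete.

*Phase 3.* In case (b), the iterate may instead track a point of $K$. Join this point inside $K$ to a point $z\notin\mathcal M$, and cut the path into $O(1/s)$ pieces of length at most $s$. Append a point within distance $s$ of $z$ whose value is below $c$. Move along this chain until it ends, or until outcome (b) of Lemma 2.1.1 occurs. In either case the tracked point then has value below $c$, and a second application of Lemma 2.2.1 gives an exit time.

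Note that $s^{1/\theta-2}=(m^{(k)})^{1-1/(2\theta)}\le s^{-1}$. Hence there is a constant $C_1$ such that the plan takes at most $C_1(m^{(k)})^\gamma$ iterations and produces an exit time with conditional probability at least

$$\exp\big(-C_1(m^{(k)})^\gamma\big),$$

provided that the batch size at most quadruples in the meantime.

Choose $c_0$ with $C_1c_0^\gamma\le1/2$. Place $\lfloor2^i/i\rfloor$ consecutive windows of $i$ iterations between times $2^i$ and $2^{i+1}$. The batch size more than quadruples in only $O(\log i)$ of them. For large $i$, each of the others contains an exit time with conditional probability at least $2^{-(i+1)/2}$. These probabilities have an infinite sum, and the conditional Borel-Cantelli lemma gives infinitely many exit times. ∎

Combining the theorem with Lemma 0.1(i), we get a condition on the batches which does not depend on the objective.

**Corollary 3.1.2.** *Let $F$ be analytic or semialgebraic near $\mathcal P$, and let Assumptions N and B hold with $m^{(k)}=o(\log^2k)$. Almost surely, $F(x^{(k)})$ converges and every accumulation point of the iterates is a local minimizer.*

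**Obs.** The schedule $m^{(k)}=\lceil\log^{3/2}(k+3)\rceil$ qualifies. Growth faster than $\log k$ cannot be dispensed with. Take $f_{1,2}(x)=(x\mp1)^2/2$ on $[-1,1]$, so that $x^{(k+1)}$ is an average of $m^{(k)}$ independent signs. If $m^{(k)}\to\infty$ and $m^{(k)}=O(\log k)$, Cramér's theorem gives $\mathbb P(x^{(k+1)}\ge\varepsilon)\ge1/k$ for a small fixed $\varepsilon$ and all large $k$. So almost surely the iterates do not converge to the only stationary point.

## 3.2 Linear convergence

For $\theta=1/2$, Lemma 2.2.1 uses a bounded number of moves. This allows much faster growth.

**Theorem 3.2.1.** *Let Assumptions N, B and KL($1/2$) hold; the last holds for every quadratic $F$. Put*

$$\nu=\frac{\kappa\sigma}{32L+24\sigma}.$$

(a) *If $m^{(k+1)}\le(1+\nu)m^{(k)}$ for all large $k$, then $\operatorname{dist}(x^{(k)},\mathcal M)\to0$ almost surely.*

(b) *If $m^{(k)}=\lceil m_0\omega^k\rceil$ with $m_0>0$ and $1<\omega<1+\nu$, then almost surely $x^{(k)}$ converges to a local minimizer $x^\infty$, and for every $\omega'\in(1,\omega)$*

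$$(\omega')^k\Big(\|x^{(k)}-x^\infty\|^2+|F(x^{(k)})-F(x^\infty)|\Big)\to0.$$

*Proof.* We normalize $L=1$, so that $\nu=\kappa c_1/8$. Fix $c\in\mathcal C$ and put $u_j=\max\{F(x^{(j)})-c,0\}$. Call $j$ *regular* if

$$-Ms_j^2<F(x^{(j)})-c\le\Delta.$$

By Lemma 1.3.3, almost surely on $\{F_\infty=c\}$ all large times are regular.

By (1.2.3), $u_{j+1}\le u_j-\min\{u_j,\Gamma_j/4\}+\|e^{(j)}\|^2$. Let $j$ be regular, and condition also on the batch. Concavity of $t\mapsto\min\{u_j,t\}$ and (1.2.1), followed by (1.2.2) and Lemma 1.2.3, give

$$\mathbb E\min\{u_j,\Gamma_j/4\}\ge\frac\kappa2\min\Big\{u_j,\tfrac12D(x^{(j)},g^{(j)})\Big\}\ge\nu u_j-\|e^{(j)}\|^2.$$

Thus $\mathbb E[u_{j+1}\mid\mathcal F_j]\le(1-\nu)u_j+Cs_j^2$ at regular times.

Fix $k$ so large that $m^{(j+1)}\le(1+\nu)m^{(j)}$ for all $j\ge k$. Let $T$ be the first non-regular time from $k$ on. Since $(1-\nu)(1+\nu)<1$, iterating the last inequality gives

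$$\mathbb E[u_j\mathbf 1_{j<T}\mid\mathcal F_k]\le(1-\nu)^{j-k}u_k+Cs_j^2.\tag{3.2.1}$$

If $j+1<T$, then (1.2.3) gives $\frac14\|\delta^{(j)}\|^2\le u_j+Ms_j^2+\|e^{(j)}\|^2$. Hence

$$\mathbb E[\|\delta^{(j)}\|\mathbf 1_{j+1<T}\mid\mathcal F_k]\le C\big((1-\nu)^{(j-k)/2}\sqrt{u_k}+s_j\big).\tag{3.2.2}$$

*Proof of (a).* If $F_\infty=\min F$, all accumulation points are global minimizers. So let $c>\min F$, let $k$ be regular, and put

$$k'=k+\lceil\nu^{-2}\log(1+\Delta m^{(k)})\rceil.$$

Then $(1-\nu)^{k'-k}u_k\le\Delta m^{(k)}(1-\nu^2)^{k'-k}s_{k'}^2\le s_{k'}^2$. By (3.2.1), (3.2.2) and Markov's inequality, with conditional probability at least $1/2$ either $T\le k'$, or

$$u_{k'}\le C_2s_{k'}^2\quad\text{and}\quad\|x^{(k')}-x^{(k)}\|\le r_k:=C_2\big(\sqrt{u_k}+s_k\log(2+m^{(k)})\big),$$

for a suitable constant $C_2$.

In the second case, apply Lemma 2.2.1 at time $k'$, with $s=s_{k'}$ and $M'=\max\{M,C_2\}$. It takes at most a constant number $N_0$ of iterations, so all its moves succeed with probability at least some $q'>0$. We then reach a non-regular time, or a point within distance $s_k$ of $\mathcal M$.

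Suppose that $\operatorname{dist}(x^{(k)},\mathcal M)\ge2\varepsilon$ and $r_k+s_k\le\varepsilon$. Reaching such a point then requires a step of length at least $\varepsilon/N_0$. So with conditional probability at least $q'/2$, some $j\ge k$ is non-regular or has $\|\delta^{(j)}\|\ge\varepsilon/N_0$. On $\{F_\infty=c\}$ there are finitely many such $j$, and $r_k\to0$. By (0.2), $\operatorname{dist}(x^{(k)},\mathcal M)<2\varepsilon$ for all large $k$.

*Proof of (b).* Up to a null set, $\{F_\infty=c\}$ is covered by the events $\{T=\infty\}$ as $k$ varies. Fix $k$. Since $s_j$ decreases geometrically and $1-\nu<1/\omega$, inequality (3.2.2) shows that the iterates almost surely converge on $\{T=\infty\}$ to some $x^\infty$. Together with (3.2.1), it also shows that

$$Z_j=\Big(\frac{\|x^{(j)}-x^\infty\|}{s_j}+\frac{u_j}{s_j^2}\Big)\mathbf 1_{T=\infty}$$

has bounded expectation. By Borel-Cantelli, $Z_j\le j^2$ for all large $j$. This and regularity give the rate. By Fatou's lemma, we also have $\liminf_jZ_j<\infty$ almost surely.

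Suppose that $F_\infty=c$ and $x^\infty\notin\mathcal M$, so that $c>\min F$. Then for some integer $B$ the following $\mathcal F_j$-measurable event occurs infinitely often: $x^{(j)}$ tracks, at scale $Bs_j$, some point of value $c$ which is not a local minimizer.

On this event we move towards a nearby point of value below $c$, and then apply Lemma 2.2.1 with $M'=M$. The number of moves is bounded. So a non-regular time follows with conditional probability bounded below in terms of $B$. By (0.2), almost surely on $\{F_\infty=c\}$ the event occurs only finitely often, for every integer $B$. Hence $x^\infty\in\mathcal M$ almost surely. ∎

**Obs.** Part (a) covers every polynomial schedule satisfying Assumption B, and these require no knowledge of $\sigma$. For convex $F$, Assumption N is empty. Part (b) then gives almost sure linear convergence under KL($1/2$), including the case of random selection left open in [17].

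## 3.3 Sharpness of the growth conditions

The polylogarithmic bound in Theorem 3.1.1 reflects a real obstacle. Pairwise steps can turn centred noise of size $s_k$ into a drift of size $s_k$, and this drift can oppose a flat descent direction.

**Theorem 3.3.1.** *For every $\theta\in(1/2,1)$ there is an instance with one triangular block and $n=4$ which satisfies Assumptions N and KL($\theta$). It has exactly two stationary points, and one of them, $v$, is not a local minimizer.*

*There is $C_0$ such that, if $\|x^{(0)}-v\|\le s_0$ and for all $k\ge0$*

$$m^{(k)}\ge C_0\big(\log(k+2)\big)^{2\theta/(2\theta-1)},\qquad1\le\frac{m^{(k+1)}}{m^{(k)}}\le1+\frac1{C_0\log(k+2)},\tag{3.3.1}$$

*then Algorithm 1 with pairwise directions converges to $v$ with probability at least $0.99$. The $f_i$ are polynomials when $1/(1-\theta)$ is an integer.*

*Proof.* Let $d=1/(1-\theta)>2$, and let $\mathcal P$ be the unit simplex in $\mathbb R^3$. For a small absolute constant $\eta\le1/100$, fixed below, put

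$$F(x)=\frac{x_3^2}2-\frac{x_2^d}{d(d-1)},\qquad f_{\alpha,\beta}(x)=F(x)+(\eta\alpha+\eta^2\beta)x_1+\alpha x_3,\qquad\alpha,\beta\in\{\pm1\}.$$

The gradients are 1-Lipschitz on $\mathcal P$. Assumption N holds because $(\eta,0,1)$, $(1,0,0)$ and $(1,1,1)$ are linearly independent.

We have $\nabla F=(0,-b,x_3)$ with $b=x_2^{d-1}/(d-1)$. The stationary points are $v=(1,0,0)$ and $(0,1,0)$, and $F$ decreases along the edge from the first to the second. Near $v$ we have $\pi(x)\ge\max\{x_3,b\}/\sqrt2$ and $|F(x)|^\theta\le x_3+x_2^{d-1}$. On a punctured neighbourhood of $(0,1,0)$, $\pi$ is bounded away from zero. So KL($\theta$) holds.

*The pairwise chain.* Each inner step transfers mass from an active vertex with largest $g_i$ to a fixed vertex with smallest $g_i$. Two facts follow from (1.1.1).

- The first inner step transfers $\min\{x_i,(g_i-\min g)/2\}$.
- Over the whole chain, vertex $i$ loses at most $g_i-\min g$. Indeed, after its last loss the chain is within distance $(g_i-\min g)/\sqrt2$ of its starting point.

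*One iteration.* Write $s=s_k$ and $V=x_2+x_3=1-x_1$. Let $sX$ and $sY$ be the batch means of $\alpha$ and $\beta$, so that

$$g=\big(s(\eta X+\eta^2Y),\,-b,\,x_3+sX\big).$$

The variable $Z=1+|X|+|Y|$ has sub-Gaussian tails, uniformly in the batch size.

Assume for now that $b\le\eta^2s$. Then $|g_1|,|g_2|\le\eta sZ$ and $g_3\ge x_3-sZ$. So vertices 1 and 2 each lose at most $2sZ$.

If $V>4sZ$, vertex 1 loses at most $2\eta sZ$. This is clear when $x_3>2sZ$, since then $g_3>0$. Otherwise $x_2>2sZ$, and vertex 2 stays active throughout the chain. Vertex 1 can then lose mass only if $g_1\ge g_2$. This forces $X\ge-\eta Z$, and hence $\min g\ge-\eta sZ$. In all cases,

$$V^+-V\le2\eta sZ+2sZ\,\mathbf 1\{4sZ\ge V\}.\tag{3.3.2}$$

For large batches, the events

$$E_1=\{-\tfrac18\le X\le-\tfrac1{16},\ |Y|\le1\},\qquad E_2=\{-2\le X\le-1,\ |Y|\le1\}$$

have probability at least an absolute constant $p_0>0$. On both of them $g_1<g_2$.

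- If $x_3\ge s/4$ and $E_1$ occurs, then $g_3\ge s/8$ is the largest entry. At least $s/16$ moves to vertex 1, so $V^+\le V-s/16$.
- If $x_3<s/4$, $x_2\ge s$ and $E_2$ occurs, then $g_3\le-3s/4$ is the smallest entry. At least $s/4$ moves from vertex 2 to vertex 3, so $x_3^+\ge s/4$.

*A drift inequality.* Put $a=p_0/32$, $\varepsilon_k=s_k/s_{k+1}-1$ and

$$W_k=V_k/s_k+a\,\mathbf 1\{x_3^{(k)}<s_k/4\}.$$

Assume that at iteration $k$

$$b\le\eta^2s_k,\qquad\varepsilon_k\max\{1,W_k\}\le\eta.\tag{3.3.3}$$

Let $A\ge2$. If $V_k\ge As_k$, then (3.3.2) and the two cases above give

$$W_{k+1}-W_k\le J:=5\eta Z+2Z\,\mathbf 1\{4Z\ge A\}+J_0.$$

Here $J_0=a-\frac1{16}\mathbf 1_{E_1}$ if $x_3^{(k)}\ge s_k/4$, and $J_0=-a\mathbf 1_{E_2}$ otherwise. In both cases $\mathbb EJ_0\le-ap_0$.

Fix $\eta$ small and $A$ large, so that $\mathbb EJ\le-ap_0/2$. Since $|J|\le4Z$, there are absolute constants $\lambda,\vartheta>0$ with $\mathbb E\exp(\lambda J)\le1-\vartheta$. If instead $V_k<As_k$, then $W_{k+1}\le2(A+2Z)+1$. Under (3.3.3) we therefore have

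$$\mathbb E[\exp(\lambda W_{k+1})\mid\mathcal F_k]\le(1-\vartheta)\exp(\lambda W_k)+C.\tag{3.3.4}$$

*Conclusion.* Let $H_k=H+(2/\lambda)\log(k+2)$ with $H\ge2$, and let $T$ be the first $k$ with $W_k>H_k$. For $k<T$ we have $b\le(s_kH_k)^{d-1}$. Since $2(d-1)/(d-2)=2\theta/(2\theta-1)$, condition (3.3.1) implies (3.3.3) for all $k<T$, once $C_0$ is large in terms of $H$ and $d$.

As $W_0\le2$, inequality (3.3.4) bounds $\mathbb E[\exp(\lambda W_k)\mathbf 1_{T\ge k}]$ by a constant independent of $k$ and $H$. So

$$\mathbb P(T=k)\le C\exp(-\lambda H)(k+2)^{-2}.$$

Choose $H$ so that these probabilities sum to at most $0.01$. On $\{T=\infty\}$ we have $V_k\le s_kH_k\to0$, that is, $x^{(k)}\to v$. ∎

**Obs.** For large $k_1$, condition (3.3.1) holds for $\lceil(k+k_1)^t\rceil$ with any fixed $t>0$, and for $\lceil\log^t(k+k_1)\rceil$ with any fixed $t>2\theta/(2\theta-1)$. Letting the integer $d$ tend to infinity shows that the exponent 2 in Corollary 3.1.2 cannot be raised.

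The trap is created by the noise. With exact gradients, a positive coordinate $x_2$ never decreases, so no run with $x_2^{(0)}>0$ converges to $v$.

The last example shows that the order $\sigma/L$ of the admissible growth rate in Theorem 3.2.1 cannot be improved. It is a stochastic version of the phenomenon found in [14].

**Proposition 3.3.2.** *Let $0<\mu\le1/2$, $L=1$, $\mathcal P=[-1,1]\times[0,1]$ and*

$$F(x)=\mu(x_1^2/2+x_1x_2),\qquad f_\xi(x)=F(x)+\langle\xi,x\rangle,\qquad\xi\in\{\pm1\}^2.$$

*Assumption N holds, and KL($1/2$) holds with $\sigma$ an absolute multiple of $\mu$. Let $m^{(k)}=\lceil m_0\omega^k\rceil$ with $\omega>(1-\mu)^{-2}$ and $m_0$ large enough. With probability at least $0.99$, the parallel method started at $(1,0)$ converges to the origin, which is not a local minimizer.*

*Proof.* The noise covariance is the identity, and the claim about $\sigma$ follows from Lemma 0.1(ii) by scaling. The origin is not a local minimizer because $F(-t,t)<0$ for $t>0$.

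On an interval, SSC coincides with the projected step. Since $\mathbb E\|e^{(k)}\|\le\sqrt2s_k$, Markov's inequality shows that, for large $m_0$, with probability at least $0.99$,

$$\sum_{k\ge0}(1-\mu)^{-k-1}\|e^{(k)}\|\le\mu/2.$$

On this event, induction gives $x_2^{(k)}=0$ and $|(1-\mu)^{-k}x_1^{(k)}-1|\le\mu/2$. Indeed, these relations imply $g_2^{(k)}=\mu x_1^{(k)}+e_2^{(k)}\ge0$ and $x_1^{(k+1)}=(1-\mu)x_1^{(k)}-e_1^{(k)}$. So the iterates converge to the origin. ∎

## Conclusions

Under full-rank sampling noise, the stochastic Block-Coordinate Frank-Wolfe method with SSC needs no strict saddle or strict complementarity property to find local minimizers. Batches between $\log k$ and $\log^2k$ suffice for all analytic and semialgebraic objectives. On quadratic programs, slow geometric growth suffices and gives an almost sure linear rate.

These results are asymptotic. The probability of a move can be exponentially small in the dimension, and we claim no polynomial running time; finding a local minimizer of a quadratic over a polytope is NP-hard [1]. The trap of Theorem 3.3.1 uses pairwise steps. We do not know whether projected steps allow polynomially growing batches, with an exponent depending on the objective, for every analytic objective.
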